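\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prbl}{Problem}
\newtheorem{rmk}{Remark}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\Z}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of stability for line-independent voltage and frequency control in AC islanded microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the line-independent controllers of Tucci and Ferrari-Trecate asymptotically stabilize an AC Islanded microGrid (ImG). The setting is their linear model, with balanced signals, quasi-stationary lines and loads acting as current disturbances. The proof rests on one product of block matrices and one identity for a left eigenvector. It needs no invariance principle, no description of a kernel and no expression for the blocks of the control gains. It applies to every solution of the design problem and to every topology, provided that lines have nonnegative resistance and nonzero impedance. One gain formula in the original technical report has a sign slip. We use the sign required by the design equations of that report, and show that the theorem fails with the printed one.
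\end{abstract}

\section{Introduction}
\label{sec:intro}

An AC Islanded microGrid (ImG) relies on its Distributed Generation Units (DGUs) to hold voltage and frequency at their references. Since power lines couple the units, regulators that work in isolation need not work together. Decentralized solutions are based either on droop control \cite{Guerrero} or on voltage regulation in a common rotating frame \cite{Riverso}. Within the second family, Plug-and-Play (PnP) methods aim to keep the ImG stable as DGUs join and leave it.

The PnP design in \cite{Riverso} uses the parameters of the lines attached to each DGU. Tucci and Ferrari-Trecate \cite{TF} removed this dependence, as had been done for DC microgrids in \cite{TRF}. Their main result \cite[Theorem 1]{TF} says that any collection of solutions to certain local Linear Matrix Inequalities (LMIs) stabilizes a connected ImG.\footnote{All statements about \cite{TF}, including numbers of equations and propositions, refer to the technical report of October 2018. We have not compared it with the journal text.} Their proof first shows that a separable Lyapunov function does not increase. It then finds the states where the derivative vanishes, by computing the kernels of the local dissipation matrices and of a graph Laplacian. Finally, it applies the LaSalle invariance principle, through two rounds of invariance conditions and several identities among the blocks of the control gains.

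We know of no other proof of this theorem. The closest later works are based on passivity. Dynamic lines are treated in \cite{Nahata}, and nonlinear loads and mixed controllers in \cite{Strehle}, where convergence again follows from an argument of LaSalle type. The criterion in \cite{Watson} takes output-strict passivity and asymptotic stability of each bus as hypotheses, while those in \cite{Hallinan} require frequency-domain inequalities to be verified along a Nyquist contour.

In this paper, we prove the theorem by looking at \emph{left} eigenvectors of the closed-loop matrix. The LMIs of \cite{TF} are strict exactly in the coordinates on which the control inputs act. Hence a left eigenvector whose eigenvalue has nonnegative real part must vanish in these coordinates. The control gains then drop out of the eigenvalue equation, and two block columns of the open-loop matrix show that the other coordinates vanish too. This observation replaces all the kernel and invariant-set computations.

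The design, the structure and scaling of the Lyapunov matrices, and the observation that the lines then contribute a Laplacian form are due to \cite{TF,TRF}. Combining a semidefinite Lyapunov inequality with controllability is classical. It underlies the inertia theorem of Chen \cite{Chen} and Wimmer \cite{Wimmer} (see also \cite{CDS}), and our last step is the eigenvector test of Hautus \cite{Hautus}. Controllability of a single DGU was noted in \cite{Riverso}. Our contribution is to see that the design of \cite{TF} fits this pattern for the whole network. None of the cited results is used in the proof.

Section \ref{sec:model} recalls the ImG model. Section \ref{sec:design} describes the controllers, states the stability theorem and discusses PnP operations. Section \ref{sec:example} shows why one sign in \cite{TF} must be corrected. The whole proof of the theorem is in the Appendix.

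\medskip
\noindent\textbf{Notation and basic definitions.} We write $I_2$ for the $2\times2$ identity, $\Z$ for a null block, and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The symbol $(a,b,c)$ stacks column vectors, $w^*$ is the conjugate transpose of $w$, and $\|w\|^2=w^*w$. Inequalities between symmetric matrices refer to definiteness. For a real square matrix $M$ and a complex vector $w$,
\begin{equation}
\label{eq:re}
\re(w^*Mw)=\tfrac12\,w^*(M+M^T)w .
\end{equation}
A linear time-invariant system is asymptotically stable if and only if all eigenvalues of its state matrix have negative real part.

\section{Microgrid model}
\label{sec:model}

We use the model of \cite{TF}. Three-phase signals are balanced and are represented by their $dq$ components, in a common frame rotating at speed $\omega_0$. The DGUs are the nodes $\DD=\{1,\dots,N\}$ of an undirected graph $\GG_{el}$, whose edge set $\EE$ collects the power lines. The set of neighbors of node $i$ is $\NN_i$.

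Line $\{i,j\}$ has resistance $R_{ij}\ge0$, reactance $X_{ij}=\omega_0L_{ij}$, and impedance of modulus $Z_{ij}=(R_{ij}^2+X_{ij}^2)^{1/2}>0$. Under the quasi-stationary approximation, it is described by the admittance
\begin{equation}
\label{eq:W}
W_{ij}=W_{ji}=\frac{R_{ij}I_2+X_{ij}J}{Z_{ij}^2}.
\end{equation}
DGU $i$ has a filter with resistance $R_{ti}$, inductance $L_{ti}>0$ and capacitance $C_{ti}>0$. Its voltage $V_i\in\mathbb{R}^2$ and filter current $I_{ti}\in\mathbb{R}^2$ obey
\begin{equation}
\label{eq:DGU}
\left\{
\begin{aligned}
\dot V_i&=\omega_0JV_i+\frac1{C_{ti}}\Big(I_{ti}-I_{Li}+\sum_{j\in\NN_i}W_{ij}(V_j-V_i)\Big),\\
\dot I_{ti}&=\hA_{22,i}I_{ti}+\frac1{L_{ti}}(u_i-V_i),
\qquad \hA_{22,i}=-\frac{R_{ti}}{L_{ti}}I_2+\omega_0J,
\end{aligned}
\right.
\end{equation}
where $u_i$ is the converter command and the load current $I_{Li}$ is exogenous.\footnote{The block $\hA_{22,i}$ is taken from \cite[eq.~(3)]{TF}. It is reprinted after \cite[eq.~(6)]{TF} with an extra factor $\omega_0$. Its entries play no role in our proof.}

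\section{Design of stabilizing controllers}
\label{sec:design}

Each DGU is given an integrator $\dot v_i=V_{ref,i}-V_i$ and a feedback $u_i=K_i\hat x_i$, where $\hat x_i=(V_i,I_{ti},v_i)\in\mathbb{R}^6$. The local matrices are
\begin{equation}
\label{eq:AB}
\hat A_{ii}=\begin{bmatrix}
\omega_0J&C_{ti}^{-1}I_2&\Z\\
-L_{ti}^{-1}I_2&\hA_{22,i}&\Z\\
-I_2&\Z&\Z
\end{bmatrix},
\qquad
\hat B_i=\begin{bmatrix}\Z\\L_{ti}^{-1}I_2\\\Z\end{bmatrix}.
\end{equation}
The lines act on $\hat{\mathbf x}=(\hat x_1,\dots,\hat x_N)$ through the matrix $\mathbf\Xi$ defined by
\begin{equation}
\label{eq:Xi}
(\mathbf\Xi\hat{\mathbf x})_i=\Big(C_{ti}^{-1}\sum_{j\in\NN_i}W_{ij}(V_j-V_i),\ \Z,\ \Z\Big).
\end{equation}
Loads and references enter additively and do not affect stability, so we set them to zero. The closed-loop ImG is then
\begin{equation}
\label{eq:closed}
\dot{\hat{\mathbf x}}=(\hat{\mathbf A}+\hat{\mathbf B}\mathbf K)\hat{\mathbf x},
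\qquad
\hat{\mathbf A}=\diag(\hat A_{ii})+\mathbf\Xi,\quad
\hat{\mathbf B}=\diag(\hat B_i),\quad
\mathbf K=\diag(K_i).
\end{equation}
Its state matrix is that of \cite[eq.~(15)]{TF}.

\subsection{Local conditions on the Lyapunov matrices}

As is usual in LMI synthesis \cite{Boyd}, the gain is sought in the form $K_i=G_iY_i^{-1}$, where $P_i=Y_i^{-1}>0$ is a local Lyapunov matrix. The following are Assumptions 1 and 2 of \cite{TF}.

\begin{assum}
\label{ass:structure}
For each $i\in\DD$, one has $P_i=\diag(\eta_iI_2,P_{22,i})$ with $\eta_i>0$ and $P_{22,i}\in\mathbb{R}^{4\times4}$.
\end{assum}

\begin{assum}
\label{ass:ratio}
There is a single constant $\bar\sigma>0$ such that $\eta_i=\bar\sigma C_{ti}$ for all $i\in\DD$.
\end{assum}

\subsection{Local controllers and ImG stability}

The next problem is Problem 3 of \cite{TF}, with its constraints written out.

\begin{prbl}
\label{prbl:design}
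Under Assumptions \ref{ass:structure} and \ref{ass:ratio}, and given a $2\times2$ matrix $\Gamma_i>0$, find real $2\times2$ matrices $\YY_{22,i}=\YY_{22,i}^T$, $\YY_{33,i}=\YY_{33,i}^T$ and $\GG_{12,i}$ such that
\begin{gather}
\label{eq:Y}
Y_i=\begin{bmatrix}
\eta_i^{-1}I_2&\Z&\Z\\
\Z&\YY_{22,i}&\bar\sigma^{-1}I_2\\
\Z&\bar\sigma^{-1}I_2&\YY_{33,i}
\end{bmatrix}>0,\\
\label{eq:LMI}
\Delta_i+\Delta_i^T\le-\YY_{22,i}\Gamma_i^{-1}\YY_{22,i},
\qquad\text{where }\ \Delta_i=\hA_{22,i}\YY_{22,i}+L_{ti}^{-1}\GG_{12,i}.
\end{gather}
\end{prbl}

The gain associated with a solution is
\begin{equation}
\label{eq:G}
K_i=G_iY_i^{-1},
\qquad
G_i=\begin{bmatrix}
\dfrac1{\eta_i}I_2-\dfrac{L_{ti}}{C_{ti}}\YY_{22,i}&\quad\GG_{12,i}\quad&-\dfrac{L_{ti}}{\bar\sigma}\hA_{22,i}
\end{bmatrix}.
\end{equation}
As observed in \cite{TF}, solutions always exist. For instance, take $\YY_{22,i}=\YY_{33,i}=2\bar\sigma^{-1}I_2$ and choose $\GG_{12,i}$ so that $\Delta_i=-\YY_{22,i}\Gamma_i^{-1}\YY_{22,i}$.

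\begin{rmk}
\label{rmk:sign}
In \cite[eqs.~(28) and (34)]{TF}, the first block $\GG_{11,i}$ of $G_i$ is determined by
\[
\frac1{C_{ti}}\YY_{22,i}-\frac1{L_{ti}\eta_i}I_2+\frac1{L_{ti}}\GG_{11,i}^T=\Z .
\]
The solution is the block in \eqref{eq:G}. It is printed in \cite[eq.~(39)]{TF} with a plus sign in front of the term in $\YY_{22,i}$. Section \ref{sec:example} shows that the printed formula can give an unstable ImG, so the theorem has to be read with \eqref{eq:G}.
\end{rmk}

\begin{theorem}
\label{thm:main}
Consider the ImG of Section \ref{sec:model}, on any graph $\GG_{el}$. Let Assumptions \ref{ass:structure} and \ref{ass:ratio} hold and, for each $i\in\DD$, let $K_i$ be obtained through \eqref{eq:G} from any solution of Problem \ref{prbl:design}. Then system \eqref{eq:closed} is asymptotically stable.
\end{theorem}

For a connected graph and positive electrical parameters, this is \cite[Theorem 1]{TF}. We prove it in the Appendix.

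\subsection{PnP operations}

Problem \ref{prbl:design} involves only $\bar\sigma$ and local data, and Theorem \ref{thm:main} places no condition on the graph. Therefore, adding or removing lines, or DGUs designed with the same $\bar\sigma$, produces another asymptotically stable ImG without any retuning. This includes operations that split the network, which are handled component by component in \cite[Remark 4]{TF}. In each fixed configuration with constant loads and references, the state converges to the unique equilibrium, where $\dot v_i=\Z$ gives $V_i=V_{ref,i}$.

\section{An example with the printed sign}
\label{sec:example}

Consider one DGU and drop the index $i$. Let $\bar\sigma=C_t=1$, $\YY_{22}=\Gamma=2I_2$ and $\YY_{33}=I_2$, and choose $\GG_{12}$ so that $\Delta=-I_2$. These data solve Problem \ref{prbl:design}. If $\GG_{11}$ is computed from \cite[eq.~(39)]{TF}, the closed loop is
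\[
\dot V=\omega_0JV+I_t,\qquad \dot I_t=2V-I_t+v,\qquad \dot v=-V .
\]
Identify $\mathbb{R}^2$ with $\mathbb{C}$, so that $J$ is multiplication by $-\mathrm i$. The characteristic polynomial becomes
\[
p(s)=s(s+1)(s+\mathrm i\omega_0)-2s+1 .
\]
The reciprocals of its roots add up to $-p'(0)/p(0)=2-\mathrm i\omega_0$. Hence some root has positive real part, whatever the value of $\omega_0$. Any network of copies of this DGU is also unstable, because the coupling \eqref{eq:Xi} vanishes when all local states are equal.

The proof in \cite{TF} carries the printed sign into the matrix $\bar\sigma\YY_{22,i}+\bar\sigma^{-1}\YY_{33,i}^{-1}$, which it needs to be nonsingular. This step can be repaired. With \eqref{eq:G}, the matrix becomes $-\bar\sigma(\YY_{22,i}-\bar\sigma^{-2}\YY_{33,i}^{-1})$, which is negative definite by a Schur complement in \eqref{eq:Y}.

\section{Conclusions}

In the linear ImG model of \cite{TF}, stability under the controllers \eqref{eq:G} follows from two facts. The design inequalities are strict in the actuated coordinates, and no left eigenvector of the open-loop network vanishes in all of them. The lines enter only through the sign of their resistances. The argument is spectral, so it does not replace the nonlinear analysis of loads and saturation in \cite{Strehle}.

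\appendix
\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose that $w\in\mathbb{C}^{6N}$ satisfies
\begin{equation}
\label{eq:eig}
w^*(\hat{\mathbf A}+\hat{\mathbf B}\mathbf K)=\lambda w^*,\qquad \re\lambda\ge0 .
\end{equation}
We must show that $w=\Z$. Write its $i$-th block as $w_i=(C_{ti}a_i,\,b_i,\,c_i)$, with $a_i,b_i,c_i\in\mathbb{C}^2$, and let $\mathbf Y=\diag(Y_i)>0$. Multiplying \eqref{eq:eig} on the right by $\mathbf Yw$ gives
\begin{equation}
\label{eq:split}
\lambda\,w^*\mathbf Yw=\sum_{i\in\DD}w_i^*(\hat A_{ii}Y_i+\hat B_iG_i)w_i+w^*\mathbf\Xi\mathbf Yw .
\end{equation}
From \eqref{eq:AB}, \eqref{eq:Y}, \eqref{eq:G} and $\eta_i=\bar\sigma C_{ti}$,
\[
\hat A_{ii}Y_i+\hat B_iG_i=
\begin{bmatrix}
\eta_i^{-1}\omega_0J&C_{ti}^{-1}\YY_{22,i}&\eta_i^{-1}I_2\\
-C_{ti}^{-1}\YY_{22,i}&\Delta_i&\Z\\
-\eta_i^{-1}I_2&\Z&\Z
\end{bmatrix},
\]
which is skew-symmetric except for the block $\Delta_i$. The first block of $Y_iw_i$ is $\bar\sigma^{-1}a_i$. So, using \eqref{eq:Xi} and pairing the two ends of each line,
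\[
w^*\mathbf\Xi\mathbf Yw
=\frac1{\bar\sigma}\sum_{i\in\DD}\sum_{j\in\NN_i}a_i^*W_{ij}(a_j-a_i)
=-\frac1{\bar\sigma}\sum_{\{i,j\}\in\EE}(a_i-a_j)^*W_{ij}(a_i-a_j).
\]
By \eqref{eq:re} and \eqref{eq:W}, the real part of \eqref{eq:split} is therefore
\begin{equation}
\label{eq:key}
0\le(\re\lambda)\,w^*\mathbf Yw
=\frac12\sum_{i\in\DD}b_i^*(\Delta_i+\Delta_i^T)b_i
-\frac1{\bar\sigma}\sum_{\{i,j\}\in\EE}\frac{R_{ij}}{Z_{ij}^2}\,\|a_i-a_j\|^2 .
\end{equation}
Since $\YY_{22,i}>0$, inequality \eqref{eq:LMI} gives $\Delta_i+\Delta_i^T<0$. As $R_{ij}\ge0$, it follows that $b_i=\Z$ for all $i$.

This means that $w^*\hat{\mathbf B}=\Z$, so \eqref{eq:eig} reduces to the open-loop equation $w^*\hat{\mathbf A}=\lambda w^*$. In the columns of $I_{ti}$, this equation reads $a_i^*+b_i^*\hA_{22,i}=\lambda b_i^*$. Hence $a_i=\Z$ for all $i$. In the columns of $V_i$, it now reads $-c_i^*=\Z$. Thus $w=\Z$.
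\end{proof}

\begin{rmk}
The saving comes from working on the left. For a state vector, zero local dissipation means $\hat B_i^TY_i^{-1}\hat x_i=\Z$. This ties $I_{ti}$ to $v_i$ in a way that depends on the design, and \cite{TF} has to follow that relation through the closed-loop dynamics. For a left eigenvector, the corresponding condition is $w_i^*\hat B_i=\Z$, after which neither $Y_i$ nor $K_i$ appears again. The last sum in \eqref{eq:key} is used only through its sign, which is why disconnected graphs and lossless lines need no separate treatment.
\end{rmk}

\end{document}
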